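# Direction Selection in a Reduced Neural Field Model with Slow Adaptation on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the stable constant velocity bumps of the Park–Ermentrout phase equation on the square torus, without input, as the rescaled ratio $g$ of adaptation strength to adaptation rate tends to infinity. We assume that the interaction function is smooth, has the symmetry of the square, and has positive Fourier coefficients. Its three lowest coefficients are our parameters. For every parameter value, the directions of the traveling bumps become dense in the circle. For almost every value, the number of stable bumps remains bounded as $g\to\infty$, and their directions accumulate on a finite, possibly empty, set of Diophantine directions. For a dense $G_\delta$ set of values, however, the stable directions themselves become dense along a sequence $g\to\infty$. The difference comes from the spectrum of an associated system of oscillators. We also construct one kernel and one firing rate for which the full neural field has arbitrarily many coexisting, spectrally stable traveling bumps when adaptation is suitably weak and slow.

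## 1 Introduction

Localized bumps of neural activity are thought to encode position, heading and remembered stimuli. Adaptation pushes a bump away from the places it has visited, and the resulting motion on a torus has been proposed as a source of hippocampal firing sequences [6]. An isotropic plane prefers no direction of motion. A torus does, because the bump keeps returning to its own trail.

Much is known about the onset of motion. In [10], the authors construct traveling pulses on the line for slow adaptation. Traveling and sloshing bumps on the ring are analyzed in [3], and the authors of [4] compute the speed and stability of planar bumps perturbatively. In [9], transmission delays produce infinitely many branches of speeds in a one-dimensional field. The closest work to ours is that of Park and Ermentrout [8], who reduce a neural field on the torus to a Volterra equation for the position of the bump. Using finite Fourier approximations, they find axial, diagonal and "mixed" branches of traveling bumps, and test their stability with Evans functions. They remark that the mixed directions are generally irrational.

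This leaves a natural question. When all Fourier modes are retained and the memory of the trail becomes long, in how many directions can the bump travel stably? We show that the answer differs according to whether "typical" is meant in the sense of measure or of Baire category.

The model, with no input, is
$$
u_t=-u+K*f(u)-\varepsilon g_0z,\qquad z_t=\varepsilon\beta(u-z) \tag{1}
$$
on $\Omega=(\mathbb R/2\pi\mathbb Z)^2$. Convolutions and the mean $\langle\cdot\rangle$ use normalized Lebesgue measure. The functions $K$ and $f$ are smooth, and $f'>0$. The bump $u_0=K*f(u_0)$ is nonconstant, and both $K$ and $u_0$ have the eight symmetries of the square. With $u\approx u_0(\mathbf x+\theta(\tau))$ and $\tau=\varepsilon\beta t$, the phase equation of [8] is
$$
\frac{d\theta}{d\tau}=g\int_0^\infty e^{-s}H\big(\theta(\tau)-\theta(\tau-s)\big)\,ds,
\qquad H(\theta)=\big\langle \nabla[f(u_0)]\,u_0(\cdot+\theta)\big\rangle, \tag{2}
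$$
where $g=g_0/(\mu\beta)$ and $DH(0)=\mu I$. Slowing the adaptation therefore increases $g$. Parseval's identity gives
$$
H(\theta)=\sum_k a_k\,k\sin(k\cdot\theta),\qquad a_k=\hat u_k\hat f_k=\hat K_k\hat f_k^{\,2}, \tag{3}
$$
where $\hat u_k,\hat f_k,\hat K_k$ are the Fourier coefficients of $u_0,f(u_0),K$. Sums over wavevectors always omit $k=0$.

We study (2) for any $H$ of the form (3) that satisfies the first of the following hypotheses. The second is assumed only where stated.

- **(H1)** The $a_k$ are nonnegative, are invariant under the symmetries of the square, and decay faster than every power of $|k|$.
- **(H2)** Every $a_k$ is positive.

The Mexican hat used in [8] satisfies (H1), since its $\hat K_k$ is a positive multiple of $2e^{-|k|^2}-3e^{-9|k|^2/4}$.

Fix the coefficients with $|k|>2$, and let $p=(p_1,p_2,p_3)\in(0,\infty)^3$ be the values of $a_k$ on $|k|^2=1,2,4$. Thus
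$$
H_1(\theta)=2p_1\sin\theta_1+4p_2\sin\theta_1\cos\theta_2+4p_3\sin2\theta_1+\text{fixed higher harmonics}.
$$
A *traveling bump* is a solution $\theta=\nu\tau$ with $\nu\ne0$. It is *stable* if its Evans function has no zero in the closed right half-plane other than the double zero forced by translation. A vector $v$ is *Diophantine* if $|k\cdot v|\ge c|k|^{-\kappa}$ for some $c,\kappa>0$ and all integer $k\neq0$. Sets of directions *become dense* if every open arc eventually meets them.

**Theorem 1.** *Assume (H1). The following statements hold for the phase equation (2).*

1. *Under (H2), for every $p$, the directions of the traveling bumps become dense as $g\to\infty$.*
2. *For almost every $p$, there is a finite, possibly empty, set of Diophantine vectors $v^*$ with the following property. For all large $g$, every stable traveling bump has velocity $\sqrt g\,v^*+O(g^{-1/2})$ for one of these vectors, and each vector accounts for at most one stable bump.*
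3. *Under (H2), for a dense set of $p$, the directions of the stable traveling bumps become dense as $g\to\infty$. For a dense $G_\delta$ set of $p$, they become dense along a sequence $g\to\infty$.*

The third statement has a counterpart in the unreduced model. We call $u_0$ *linearly stable* if $\phi\mapsto K*(f'(u_0)\phi)$ has $1$ as a double eigenvalue and the rest of its spectrum, which is real, lies below $1$. A traveling solution of (1) is *spectrally stable* if its linearization in the moving frame has no spectrum in the closed right half-plane except a double eigenvalue at zero.

**Theorem 2.** *There are a smooth, bounded, increasing $f$, positive coefficients $(a_k)_{|k|>2}$ satisfying (H1), and a nonempty open set of $p$ on which (3) is the interaction function of a linearly stable bump for a real analytic kernel $K_p$.*

*For $p$ in a dense $G_\delta$ subset of this open set, the kernel $K_p$ has the following property. For every $\beta>0$ and $j\ge1$ there is $g_0$ such that, for all sufficiently small $\varepsilon>0$, equation (1) has spectrally stable traveling bumps within angle $1/j$ of every direction.*

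Our proofs draw on the theory of rank one perturbations. There, point spectrum can occur for almost every coupling (Simon and Wolff [12]) and yet disappear from the essential spectrum for generic coupling (Gordon [5]; del Rio, Makarov and Simon [2]). Our contribution is to connect this phenomenon to the stability of moving bumps and to obtain estimates that are uniform over all branches.

Section 2 gives the existence and stability equations in Fourier form. Section 3 treats existence, Section 4 treats stability, and Section 5 discusses the limits of the results. The two appendices prove Theorem 2.

## 2 Fourier Form of the Phase Equation

Put
$$
\delta=g^{-1/2},\qquad v=\delta\nu,\qquad \omega_k=k\cdot v,\qquad A=\sum_k a_k .
$$
Substituting $\theta=\nu\tau$ in (2) gives
$$
v=\sum_k\frac{a_k\,\omega_k\,k}{\delta^2+\omega_k^2}=Mv,\qquad M=\sum_k\frac{a_k\,kk^T}{\delta^2+\omega_k^2}. \tag{4}
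$$
We refer to a nonzero solution $v$ as a traveling bump too. Taking the scalar product with $v$ shows that $|v|^2\le A$. Let $n$ be a unit vector perpendicular to $v$. Since $M$ is symmetric and nonnegative,
$$
Mn=mn,\qquad \operatorname{tr}M=1+m,\qquad m\ge 0 .
$$

A perturbation $e^{\lambda\tau}x$, with $x\in\mathbb C^2$, solves the linearized equation when
$$
\lambda x=g\int_0^\infty e^{-s}(1-e^{-\lambda s})DH(\nu s)x\,ds .
$$
With $\zeta=\delta(1+\lambda)$, this reads $\lambda N(\zeta)x=0$, where
$$
N(\zeta)=I-\sum_k\frac{a_k\,kk^T}{(\delta-i\omega_k)(\zeta-i\omega_k)}=\frac{Z(\zeta)-Z(\delta)}{\zeta-\delta},
\qquad Z(\zeta)=\zeta I+\sum_k\frac{a_k\,kk^T}{\zeta-i\omega_k}. \tag{5}
$$
Pairing $k$ with $-k$ gives $Z(\delta)=\delta(I+M)$. The Evans function of [8] is $\lambda^2\det N(\zeta)$, so stability means that
$$
\det N(\zeta)\ne0\quad\text{for }\operatorname{Re}\zeta\ge\delta. \tag{6}
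$$
The matrix $N(\delta)$ is the Jacobian of $v\mapsto v-Mv$. Also, $N(\zeta)\to I$ as $|\zeta|\to\infty$ in this half-plane, locally uniformly in $(p,v)$. By the implicit function theorem, a stable bump persists and remains stable under small changes of $p$.

We use $(\sigma,p_2,p_3)$ as coordinates, where $\sigma=p_1+p_3$. Two computations explain this choice. First,
$$
\sum_{|k|\le2}\frac{a_kk}{\omega_k}=\sigma V_1+p_2V_2,\qquad
V_1=2\Big(\frac1{v_1},\frac1{v_2}\Big),\qquad V_2=\frac{4(v_1,-v_2)}{v_1^2-v_2^2}, \tag{7}
$$
which does not involve $p_3$. Second, at fixed $\sigma$ and $p_2$, the matrix $-\sum_{|k|\le2}a_kkk^T/(\xi-\omega_k)$ is affine in $p_3$, with coefficient
$$
\operatorname{diag}(d_1,d_2),\qquad d_j=\frac{-6\xi^3}{(\xi^2-v_j^2)(\xi^2-4v_j^2)}. \tag{8}
$$
Thus $p_3$ will change the stability problem without moving the limiting velocities.

## 3 Existence of Constant Velocity Bump Solutions

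A *limit velocity* is a Diophantine vector $v^*$ that solves (4) with $\delta=0$:
$$
v^*=\sum_k\frac{a_kk}{\omega_k^*},\qquad \omega^*_k=k\cdot v^*. \tag{9}
$$
We write $M^*=\sum_k a_kkk^T/(\omega_k^*)^2$. Both series converge absolutely. We need three statements.

**(S1)** If $k,l$ are not parallel and $a_k,a_l>0$, then each of the four open sectors bounded by the lines $k\cdot v=0$ and $l\cdot v=0$ contains a traveling bump for all small $\delta$.

**(S2)** Every limit velocity has a branch of traveling bumps $v=v^*+O(\delta^2)$, along which
$$
\Big(\frac{\sqrt{a_k}\,k}{\delta-i\omega_k}\Big)_k\longrightarrow\Big(\frac{i\sqrt{a_k}\,k}{\omega_k^*}\Big)_k\quad\text{in }\ell^2. \tag{10}
$$
For every $R$ there is $r>0$ such that, for $\delta<r$, no other traveling bump has $|v-v^*|<r$ and $\operatorname{tr}M\le R$.

**(S3)** Assume (H2). For every $\sigma$ and almost every $p_2$, the limit velocities with transcendental slope are dense in the circle $|v|^2=A$.

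For (S1), observe that (4) is the critical point equation of
$$
\Phi(v)=\tfrac12|v|^2-\tfrac12\sum_k a_k\log(\delta^2+\omega_k^2).
$$
We minimize over a sector, as is done for the chambers of a hyperplane arrangement [13]. For $\delta\le1$ we have $\log(\delta^2+\omega_k^2)\le2|k||v|$, so $\Phi\ge\frac12|v|^2-C|v|$. On the two lines, the same bound gives $\Phi\ge\min(a_k,a_l)\log(1/\delta)-C$. At a fixed Diophantine point of the sector, $\Phi$ is bounded above independently of $\delta$. For small $\delta$ the minimum over the closed sector is therefore interior.

This proves (S1). Under (H2), every arc contains the directions of such a sector, so part 1 of Theorem 1 follows.

For (S2), let $|\omega^*_k|\ge c|k|^{-\kappa}$ and work in the ball $|v-v^*|\le\delta^{1/2}$. When $\delta$ is small, the modes with $|k|\le\delta^{-1/(4\kappa+4)}$ satisfy $|\omega_k|\ge|\omega_k^*|/2$. The sum of $a_k|k|^2\delta^{-2}$ over the other modes tends to zero. Dominated convergence gives (10) and $N(\delta)\to I+M^*$, uniformly on the ball. Moreover,
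$$
|\nabla\Phi(v^*)|\le\delta^2\sum_k a_k|k|\,|\omega_k^*|^{-3}=O(\delta^2).
$$
Hence $v\mapsto v-(I+M^*)^{-1}\nabla\Phi(v)$ is a contraction of the ball. Its fixed point is $v^*+O(\delta^2)$ and is the only traveling bump in the ball.

Now let $v$ be any traveling bump with $\operatorname{tr}M\le R$, and set
$$
G=\sum_k\frac{a_k\,\omega_k\,kk^T}{(\delta^2+\omega_k^2)\,\omega_k^*}.
$$
Equation (4) gives $Gv^*=v$. By (9) and the Cauchy–Schwarz inequality,
$$
|(I+G)(v-v^*)|=|Gv-v^*|=\Big|\sum_k\frac{\delta^2a_kk}{(\delta^2+\omega_k^2)\omega_k^*}\Big|\le\delta\sqrt{R\operatorname{tr}M^*}.
$$
The part of $G$ with $|k|>Q$ has norm at most $\big(R\sum_{|k|>Q}a_k|k|^2/(\omega_k^*)^2\big)^{1/2}$. Thus $G\to M^*$ as $(v,\delta)\to(v^*,0)$ subject to $\operatorname{tr}M\le R$. For small $r$ we obtain $|v-v^*|=O(\delta)$, which places $v$ in the ball of uniqueness.

For (S3), we use the following facts about rank one perturbations [11, 12]. Let $\eta$ be a finite, positive, singular measure with support $[-1,1]$, and let $F(w)=\int d\eta(\chi)/(\chi-w)$. Let $\eta_\alpha$ be the spectral measure of the constant function $1$ for the operator $\chi+\alpha(\cdot,1)1$ on $L^2(\eta)$.

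- For $\alpha\ne0$, the measure $\eta_\alpha$ is carried by $\{\chi:F(\chi+i0)=-1/\alpha\}$.
- For each Borel set $E$, the integral $\int_{\mathbb R}\eta_\alpha(E)\,d\alpha$ is the Lebesgue measure of $E$.
- The support of $\eta_\alpha$ contains $[-1,1]$, because $1$ is cyclic and the essential spectrum is unchanged.

Let $\varphi$ and $\varphi_k$ be the polar angles of $v^*$ and $k$, and put $\chi=\cos4\varphi$ and $\chi_k=\cos4\varphi_k$. The component of (9) along $v^*$ is $|v^*|^2=A$. The perpendicular component is $\sum_k a_k\tan(\varphi_k-\varphi)=0$. Averaging $\tan(\varphi_k-\varphi)$ over the symmetries of the square gives $\sin4\varphi/(\chi_k-\chi)$, so this condition is $\sum_k a_k/(\chi_k-\chi)=0$. After multiplication by $1+\chi$, it becomes
$$
\sum_k\frac{a_k(1+\chi_k)}{\chi_k-\chi}=A. \tag{11}
$$

Let $\eta$ put mass $a_k(1+\chi_k)$ at $\chi_k$ for each $k$. By (H2), its support is $[-1,1]$. It does not depend on $p_2$, since $\chi_k=-1$ on the diagonals, whereas $A$ is $4p_2$ plus a constant.

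Almost every $\chi\in[-1,1]$ comes from Diophantine directions with transcendental slope. For such $\chi$, the numbers $|\chi_k-\chi|^{-1}$ grow at most polynomially, so the left side of (11) equals $F(\chi+i0)$. Take $\alpha=-1/A$. The three facts show that, for almost every $p_2$, such solutions $\chi$ of (11) are dense in $[-1,1]$. This proves (S3).

**Remark.** For the Gaussian Mexican hat of [8] with a logistic firing rate, the number of traveling bumps of (2) tends to infinity whether or not (H2) holds. By (S1), it suffices to show that the $k$ with $\hat f_k\neq0$ do not lie on finitely many lines through the origin.

Suppose that they do, and let $b_1,\dots,b_J$ be the normals of these lines. Then $\prod_j(b_j\cdot\nabla)f(u_0)=0$. Here $u_0$ is entire on $\mathbb C^2$ and $f(u_0)$ is meromorphic. At a generic smooth point of a polar curve, with reduced local equation $q=0$, the pole of highest order gives $\prod_jb_j\cdot\nabla q=0$. Each polar curve is therefore a complex line parallel to some $b_j$. By Picard's theorem, $u_0$ attains all but at most one of the infinitely many poles of $f$. Its different level sets are disjoint, so all these lines are parallel to one $b_j$. On any other line in that direction, $u_0$ omits every pole of $f$ and so is constant. Thus $b_j\cdot\nabla u_0=0$, and symmetry makes $u_0$ constant, a contradiction.

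## 4 Stability of Constant Velocity Bump Solutions

### 4.1 An Associated System of Oscillators

On $\mathcal H=\mathbb C^2\oplus\ell^2(\mathbb Z^2\setminus\{0\})$, define
$$
S(x,y)=\Big(-\sum_k\sqrt{a_k}\,k\,y_k,\ \big(i\omega_ky_k+\sqrt{a_k}\,k\cdot x\big)_k\Big),
$$
with domain $\{(x,y):(\omega_ky_k)\in\ell^2\}$. This operator is skew-adjoint. It couples the two coordinates of the bump to one oscillator for each Fourier mode of the trail. Eliminating $y$ shows that the $\mathbb C^2$ block of $(\zeta-S)^{-1}$ is $Z(\zeta)^{-1}$. The eigenvalue equation $S(x,y)=i\xi(x,y)$ is
$$
i\xi x=-\sum_k\sqrt{a_k}\,k\,y_k,\qquad i(\xi-\omega_k)y_k=\sqrt{a_k}\,k\cdot x. \tag{12}
$$

By (5), the stability problem is obtained from $S$ by adding the gain $\delta(I+M)$ on $\mathbb C^2$ and the damping $\delta$ everywhere. A mode can therefore grow only if enough of its norm lies in $\mathbb C^2$.

### 4.2 Generic Parameter Values

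Part 3 of Theorem 1 rests on two statements.

**(S4)** Let $v^*$ be a limit velocity. If $S$ at $v^*$ has no nonzero eigenvalue, then the branch in (S2) is stable for all small $\delta$.

**(S5)** Assume (H2), and fix $\sigma$, $p_2$ and a vector $v$ with transcendental slope. The set of $p_3\in(0,\sigma)$ for which $S$ has a nonzero eigenvalue is meager.

Suppose that (S4) fails. Along a sequence $\delta\to0$ there are $\zeta$ and $x$ with $\operatorname{Re}\zeta\ge\delta$, $|x|=1$ and $N(\zeta)x=0$. Put $y_k=\sqrt{a_k}\,k\cdot x/(\zeta-i\omega_k)$ and $\psi=(x,y)$. Then
$$
(\zeta-S)\psi=\big(\delta(I+M)x,\,0\big),\qquad \operatorname{Re}\zeta\,\|\psi\|^2=\delta\,\bar x^T(I+M)x .
$$
By (10), $M$ is bounded. The second identity shows that $\psi$ is bounded and that $\operatorname{Re}\zeta\to0$. The $\mathbb C^2$ component of the first then shows that $\zeta$ is bounded.

Along a subsequence, $\zeta\to i\xi$ and $\psi$ converges weakly to $(x^*,y^*)$, with $|x^*|=1$. The limit solves (12) at $v^*$. By hypothesis $\xi=0$, so $y_k^*=i\sqrt{a_k}\,k\cdot x^*/\omega_k^*$. The strong convergence (10) now gives
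$$
0=N(\zeta)x=x-\sum_k\frac{\sqrt{a_k}\,k}{\delta-i\omega_k}\,y_k\longrightarrow(I+M^*)x^*\ne0,
$$
a contradiction.

For (S5), we adapt the idea of [2, 5] that an eigenvalue cannot move continuously through a dense set of resonances. Write $t=p_3$ and $S=S_t$. Since the slope is irrational, the $\omega_k$ are distinct, nonzero and dense in $\mathbb R$. Every eigenvector has $x\ne0$. Indeed, if $x=0$, the second equation of (12) allows at most one nonzero $y_k$, and the first equation excludes that one.

Cover the unit sphere of $\mathcal H$ by countably many closed balls $\mathcal B$ of radius $1/4$ centered on it. Any $\psi,\psi'$ in one ball satisfy $|(\psi,\psi')|\ge1/4$. Let $T(\mathcal B,j)$ be the set of $t\in[1/j,\sigma-1/j]$ for which $S_t\psi=i\xi\psi$ with some $\psi\in\mathcal B$ and $1/j\le|\xi|\le j$. This set is closed, by weak compactness of $\mathcal B$. It suffices to show that it contains no interval.

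Suppose that it does. For eigenpairs at $t$ and $t'$,
$$
i(\xi-\xi')(\psi,\psi')=\big((S_t-S_{t'})\psi,\psi'\big)=O(|t-t'|).
$$
So $\xi$ is a single-valued continuous function of $t$ on the interval.

If $\xi$ is not constant, its range contains some $\omega_k$ and a sequence $\omega_{k_i}\to\omega_k$ with $|k_i|\to\infty$. By (12), the corresponding eigenvectors satisfy $k_i\cdot x_i=0$. Along a subsequence, $k_i/|k_i|\to\pm n$, the parameters converge, and the eigenvectors converge weakly to an eigenvector $(x,y)\in\mathcal B$ with frequency $\omega_k$. It satisfies $n\cdot x=0$ and $k\cdot x=0$. Since $k\cdot v\neq0$, this forces $x=0$, which is impossible.

It remains to show that a fixed $\xi\ne0$ occurs for only finitely many $t$. First suppose that $\xi$ is not one of the $\omega_k$. Then $x$ lies in the subspace of $\mathbb C^2$ on which $\sum_k a_k|k\cdot x|^2/(\xi-\omega_k)^2$ is finite. This subspace does not depend on $t$, and
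$$
\xi x-\sum_k\frac{a_k\,k\,(k\cdot x)}{\xi-\omega_k}=0 .
$$
By (8), this has the form $(B+t\operatorname{diag}(d_1,d_2))x=0$, where the linear map $B$ is independent of $t$ and may be extended to $\mathbb C^2$. Since $d_1d_2\ne0$, at most two values of $t$ are possible.

Now suppose that $\xi=\omega_k$. Then $x$ is a multiple of $k^\perp=(-k_2,k_1)$, and (12) gives
$$
\xi|k|^2-\sum_{l\ne k}\frac{a_l\,(l\cdot k^\perp)^2}{\xi-\omega_l}=0 .
$$
This is affine in $t$, with coefficient $k_2^2d_1+k_1^2d_2$, where a term with zero prefactor is omitted. The coefficient is nonzero if $k_1k_2=0$. Otherwise it vanishes only if
$$
\sum_{j=1}^2k_j^2\big((k\cdot v)^2-v_j^2\big)\big((k\cdot v)^2-4v_j^2\big)=0 .
$$
This is a homogeneous polynomial in $v$ with integer coefficients, and it is positive at $k^\perp$. It cannot vanish at a transcendental slope. At most one value of $t$ is possible, and (S5) follows.

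We can now prove part 3 of Theorem 1. Choose $\sigma$ and $p_2$ as in (S3), and a countable dense set of limit velocities with transcendental slope. By (7), these are limit velocities for every $p_3\in(0,\sigma)$. By (S4) and (S5), outside one meager set of $p_3$, each of their branches is stable for all sufficiently small $\delta$. The stable directions then become dense as $g\to\infty$, and the parameters so obtained are dense in $(0,\infty)^3$.

Let $\mathcal O_j$ be the set of $p$ for which, at some $g>j$, every direction is at angle less than $1/j$ from one of finitely many stable bumps. This set is open by Section 2, and we have just shown that it is dense. The required $G_\delta$ set is $\bigcap_j\mathcal O_j$.

### 4.3 Almost Every Parameter Value

New branches keep appearing as $g$ grows, so part 2 of Theorem 1 needs an estimate that holds for all stable bumps at once. We will bound the transverse eigenvalue $m$ of $M$.

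Let $\mathcal H_\Lambda$ be the span of $\mathbb C^2$ and the modes with $|k|\le\Lambda$. Let $S_\Lambda$ be the compression of $S$ to $\mathcal H_\Lambda$, and let $Z_\Lambda$ be the corresponding truncation of $Z$. Choose an orthonormal eigenbasis, $S_\Lambda\psi_j=i\xi_j\psi_j$, and put
$$
\mathbf n=(n,0),\qquad \rho_j=|(\mathbf n,\psi_j)|^2 .
$$
For a positive integer $Q$, call a traveling bump *$Q$-admissible* if $\delta\le Q^{-160}$ and $\operatorname{tr}M\le Q^5$. The exponents here and below are not optimized. We prove two statements.

**(S6)** If a traveling bump is stable, $m\ge2$, and $\sum_{|k|>\Lambda}a_k|k|^2\le\delta^2$, then
$$
\sqrt{m-1}\le192\pi\sum_j\min(1,m\rho_j). \tag{13}
$$

**(S7)** For almost every $p$ and all sufficiently large $Q$, every $Q$-admissible bump satisfies
$$
|\omega_k|\ge Q^{-14}\quad\text{for }0<|k|\le3Q, \tag{14}
$$
$$
|\det B_k|\ge Q^{-110}\quad\text{for }Q<|k|\le Q+1,\qquad B_k=\omega_kI-\sum_{|l|\le Q}\frac{a_l\,ll^T}{\omega_k-\omega_l}. \tag{15}
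$$

Statement (S6) says that a stable bump with large $m$ must spread $\mathbf n$ over many eigenvectors. Statement (S7) excludes the resonances that could do this.

To prove (S6), put $L=\delta(m-1)\ge\delta$, so that $Z(\delta)=2\delta I+Lnn^T$. Let $P$ and $\Pi$ be the orthogonal projections onto $\mathbb C^2$ and onto $\mathbf n$. For $\operatorname{Re}\zeta>2\delta$, define
$$
r_0=(\zeta-S-2\delta P)^{-1}\mathbf n,\qquad W=(r_0,\mathbf n)=n^T(Z(\zeta)-2\delta I)^{-1}n,\qquad \Theta=\frac{1-LW}{1+LW}.
$$
Since $\operatorname{Re}W=\operatorname{Re}\zeta\,\|r_0\|^2-2\delta\|Pr_0\|^2>0$, we have $|\Theta|<1$. Also,
$$
\det\big(Z(\zeta)-Z(\delta)\big)=(1-LW)\det\big(Z(\zeta)-2\delta I\big),
$$
so stability implies that $\Theta$ has no zeros. We estimate
$$
\mathcal I=\int_{\mathbb R}\big(1-|\Theta(3\delta+i\xi)|^2\big)\,d\xi
$$
from both sides. The lower bound is in the spirit of the estimates of Ahern and Clark [1] for singular inner functions.

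The function $-\log|\Theta|^2$ is positive and harmonic, and it is asymptotic to $4L/\zeta$ as $\zeta\to+\infty$. Its Herglotz representation gives a probability measure $\gamma$ such that
$$
-\log|\Theta(3\delta+i\xi)|^2=\int\frac{4L\delta}{\delta^2+(\xi-s)^2}\,d\gamma(s).
$$
Apply Jensen's inequality to the concave function $w\mapsto1-e^{-w}$ and integrate in $\xi$:
$$
\mathcal I\ge\int_{\mathbb R}\Big(1-\exp\frac{-4L\delta}{\delta^2+\xi^2}\Big)d\xi\ge2(1-e^{-2})\sqrt{L\delta}\ge\sqrt{L\delta}. \tag{16}
$$
The middle inequality keeps only $|\xi|\le\sqrt{L\delta}$.

For the upper bound, let $\zeta=3\delta+i\xi$ and
$$
r_1=(\zeta-S-2\delta P+L\Pi)^{-1}\mathbf n=\frac{r_0}{1+LW},\qquad r_2=(\zeta-S_\Lambda+L\Pi)^{-1}\mathbf n\in\mathcal H_\Lambda .
$$
The first of these resolvents has norm at most $1/\delta$. By the choice of $\Lambda$, we have $\|(S-S_\Lambda+2\delta P)r_2\|\le3\delta\|r_2\|$. The resolvent identity gives $\|r_1\|\le4\|r_2\|$, and hence
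$$
1-|\Theta|^2=\frac{4L\operatorname{Re}W}{|1+LW|^2}\le12L\delta\|r_1\|^2\le192L\delta\sum_j|(r_2,\psi_j)|^2. \tag{17}
$$

We bound the integral of each term in two ways. The vector $r_2$ is $(\zeta-S_\Lambda)^{-1}\mathbf n$ divided by $1+Ln^TZ_\Lambda(\zeta)^{-1}n$, whose real part exceeds $1$. Therefore
$$
\int|(r_2,\psi_j)|^2d\xi\le\frac{\pi\rho_j}{3\delta}.
$$
On the other hand, $(r_2,\psi_j)$ is the Laplace transform of $(\mathbf n,\phi(t))$, where $\phi(t)=e^{-t(S_\Lambda+L\Pi)}\psi_j$. Since $\frac d{dt}\|\phi\|^2=-2L|(\mathbf n,\phi)|^2$, Plancherel's theorem gives
$$
\int|(r_2,\psi_j)|^2d\xi\le\frac\pi L .
$$
With (17), these bounds yield $\mathcal I\le192\pi\delta\sum_j\min(1,m\rho_j)$. Comparison with (16) proves (S6).

To prove (S7), restrict $p$ to a compact box in $(0,\infty)^3$. Constants may depend on this box and on the fixed higher coefficients. We show that the set of $p$ for which some $Q$-admissible bump violates (14) or (15) has outer measure $O(Q^{-2})$. The Borel–Cantelli lemma then applies.

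All velocities lie in a fixed disk. Cover it by $O(h^{-2})$ grid squares of side $h=Q^{-160}$. In each square that contains an admissible bump for some $p$ in the box, fix one such triple $(p^\circ,v^\circ,\delta^\circ)$. Let $(p,v,\delta)$ be any admissible triple with $v$ in the same square. Since $\omega/(\delta^2+\omega^2)=\operatorname{Im}(\delta-i\omega)^{-1}$, the parts of (4) with $|k|>2$ for the two triples differ by at most
$$
\sum_{|k|>2}\frac{3h\,a_k|k|^2}{|\delta-i\omega_k|\,|\delta^\circ-i\omega_k^\circ|}\le3hQ^5 .
$$
For $|k|\le2$ and large $Q$, admissibility gives $|\omega_k|,|\omega_k^\circ|\ge cQ^{-5/2}$. For both triples, $\omega_k/(\delta^2+\omega_k^2)$ is therefore within $O(hQ^5)$ of $1/\omega_k^\circ$. Subtracting the two copies of (4) and using (7), we obtain
$$
(\sigma-\sigma^\circ)V_1(v^\circ)+(p_2-p_2^\circ)V_2(v^\circ)=O(hQ^5).
$$
At $v^\circ$ we have $|V_1|,|V_2|=O(Q^{5/2})$ and
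$$
|\det(V_1,V_2)|=\frac{8|v|^2}{|v_1v_2(v_1^2-v_2^2)|}\ge\frac{32}{|v|^2}\ge c .
$$
Each square thus confines $(\sigma,p_2)$ to a set of area $O(h^2Q^{10})$ and diameter $O(hQ^8)$.

Condition (14) fails on $O(Q^2)$ strips of width at most $2Q^{-14}$. These meet $O(Q^{-12}h^{-2})$ squares, which together account for parameters of measure $O(Q^{-2})$.

On every other square, (14) holds throughout. There $\|B_k\|=O(Q^{14})$, and the derivatives of $B_k$ in $v$ and $p$ are $O(Q^{29})$ and $O(Q^{14})$ respectively. Replacing $(v,\sigma,p_2)$ by $(v^\circ,\sigma^\circ,p_2^\circ)$ changes $\det B_k$ by $O(hQ^{43})=O(Q^{-117})$.

After this replacement, $\det B_k$ is a quadratic polynomial in $p_3$. By (8), its leading coefficient is $d_1d_2$ evaluated at $\xi=\omega_k^\circ$. Since $Q^{-14}\le|\xi|\le CQ$, we have $|d_1d_2|\ge cQ^{-84}$. The quadratic therefore has modulus at most $2Q^{-110}$ only on a set of length $O(Q^{-13})$. There are $O(Q)$ vectors $k$ to consider, so these squares account for measure
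$$
O\big(h^{-2}\cdot h^2Q^{10}\cdot Q\cdot Q^{-13}\big)=O(Q^{-2}).
$$
This proves (S7).

We can now prove part 2 of Theorem 1. Fix $p$ as in (S7). Consider a stable bump with $\delta$ small and $m$ large, and put
$$
\Lambda=\lfloor\delta^{-1/160}\rfloor,\qquad Q_1=\lceil(1+m)^{1/5}\rceil .
$$
By (H1), the hypothesis of (S6) on $\Lambda$ holds. The bump is $Q$-admissible whenever $Q_1\le Q<\Lambda$.

For such $Q$, let $Q<|k|\le Q+1$ and $h=Q^{-160}$. From (14),
$$
Z_\Lambda(h+i\omega_k)=iB_k+O(hQ^{28})+O\Big(h^{-1}\sum_{|l|>Q}a_l|l|^2\Big)=iB_k+O(Q^{-132}).
$$
From (15), $\|B_k^{-1}\|=O(Q^{124})$. Consequently,
$$
\sum_{j:\,|\xi_j-\omega_k|\le h}\rho_j\le2h\operatorname{Re}\,n^TZ_\Lambda(h+i\omega_k)^{-1}n=O(Q^{-36}).
$$
Summing over $k$ and $Q$, we see that the eigenvalues in these intervals contribute $O(mQ_1^{-34})=O(1)$ to (13).

Every other eigenvalue satisfies $|\xi_j-\omega_k|\ge|k|^{-160}$ for all $Q_1<|k|\le\Lambda$. By (12), its eigenvector satisfies
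$$
\sum_{Q_1<|k|\le\Lambda}|y_k|^2\le\sum_{|k|>Q_1}a_k|k|^{322}\le\tfrac12 .
$$
At least half of its squared norm thus lies in $\mathcal H_{Q_1}$. By orthonormality, there are at most $2\dim\mathcal H_{Q_1}=O(Q_1^2)$ such eigenvectors. This count also covers the case $\Lambda\le Q_1$.

Inequality (13) now gives $\sqrt{m-1}\le Cm^{2/5}$. Hence there is $R$ such that every stable bump has $\operatorname{tr}M\le R$ when $\delta$ is small.

Let $v^*$ be an accumulation point of stable bumps as $\delta\to0$. For each large $Q$, the approximating bumps are eventually $Q$-admissible. So $v^*$ satisfies (14) for all large $Q$ and is Diophantine. The part of (4) with $|k|>Q$ is bounded by $(R\sum_{|k|>Q}a_k)^{1/2}$, so we may pass to the limit in (4). Thus $v^*$ is a limit velocity.

The accumulation points form a compact set. Cover it by finitely many of the neighborhoods given by (S2). For small $\delta$, every stable bump lies in one of these neighborhoods, and hence on the corresponding branch. Since $\nu=v/\delta$, this completes the proof of Theorem 1.

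**Remark.** Stability was used in (S6) only for $\operatorname{Re}\zeta>2\delta$. For almost every $p$ and all large $g$, every traveling bump outside finitely many branches therefore has an eigenvalue with $\operatorname{Re}\lambda>1$.

## 5 Discussion

When all Fourier modes are present, the branches found in [8] are the first few of infinitely many. Each mode repels the velocity from one rational direction, and a traveling bump eventually appears between any two of these directions. Whether the bump is stable depends on how its oscillations are shared among the modes of the trail. For almost every parameter value, few modes take part, and only finitely many branches can be stable for large $g$. For a dense set of values, resonances remove every eigenvalue that could become unstable on a dense family of branches. The resulting abundance of stable states on a residual set recalls Newhouse's theorem on infinitely many sinks [7], although here the mechanism is spectral and the number grows with $g$.

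The results have several limits. The two alternatives do not classify a prescribed interaction function. For the kernel simulated in [8], we have shown that the total number of traveling bumps is unbounded, but we have not verified (H2) or decided how many of them are stable. The upper bound in Theorem 1 concerns the phase equation, in which $\varepsilon\to0$ is taken first, and the admissible $\varepsilon$ in Theorem 2 depends on $j$. We also give no estimate of the basins of attraction, which would be needed to decide how many directions survive weak noise or a weak input.

## Appendix A: Realization by a Neural Field

We construct kernels with prescribed $a_k$. For a function $w$ with zero mean and the symmetry of the square, let $w_k$ and $E_k(w)$ be the Fourier coefficients of $w$ and $e^w$. Write $r$ for the value of $w_k$ on $|k|=1$, and put $w^{(r)}=2r(\cos x_1+\cos x_2)$. If all $w_k\ge0$ and $r\ge1$, the exponential series gives
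$$
E_k(w)\ge e_k:=\frac1{|k_1|!\,|k_2|!}.
$$
The function $b(r)=rE_{(1,0)}(w^{(r)})$ is an increasing diffeomorphism of $(0,\infty)$.

Fix $r_0\ge2$, to be chosen below, and suppose that
$$
|p_1-b(r_0)|<\epsilon_0,\qquad 0<a_k<\epsilon_0e^{-|k|^2}\quad(|k|>1). \tag{18}
$$
The symmetric sequences with $|r-r_0|\le1$ and $0\le w_k\le a_k/e_k$ for $|k|>1$ form a compact convex subset of $\ell^1$. On this set, $\|w-w^{(r)}\|_\infty=O(\epsilon_0)$. For small $\epsilon_0$, it is mapped continuously into itself by
$$
r\mapsto b^{-1}\Big(p_1-r\big[E_{(1,0)}(w)-E_{(1,0)}(w^{(r)})\big]\Big),\qquad w_k\mapsto\frac{a_k}{E_k(w)}\quad(|k|>1).
$$
Schauder's theorem gives a fixed point $w=w^{(r_0)}+O(\epsilon_0)$. It satisfies $w_kE_k(w)=a_k$ for all $k\ne0$.

For a constant $\kappa>0$, take a smooth bounded $f$ with $f'>0$ and $f(u)=e^{u+\kappa}$ for $u+\kappa\le4r_0+1$. Set
$$
u_0=w-\kappa,\qquad \hat K_0=-\frac{\kappa}{E_0(w)},\qquad \hat K_k=\frac{w_k}{E_k(w)}\quad(k\ne0).
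$$
Then $f(u_0)=e^w$ and $u_0=K*f(u_0)$, and (3) has the prescribed coefficients. The kernel is real analytic because $0<\hat K_k\le a_k/e_k^2$ for $k\neq0$.

We first check linear stability in the limiting case $w=w^{(r_0)}$. Let $\mathbb E$ denote expectation with density proportional to $e^w$, and put $s_0=\mathbb E\sin^2x_1$. Integration by parts gives $\mathbb E\cos x_1=2r_0s_0$. The operator $\phi\mapsto K*(e^w\phi)$ is self-adjoint for this weight, with quadratic form
$$
-\kappa(\mathbb E\phi)^2+\frac1{s_0}\sum_{j=1}^2\Big[(\mathbb E\,\phi\cos x_j)^2+(\mathbb E\,\phi\sin x_j)^2\Big].
$$
The functions $\sin x_j$ have eigenvalue $1$.

By Laplace's method, $s_0\sim1/(2r_0)$ and $\operatorname{Var}(\cos x_1)=O(r_0^{-2})$. Fix $r_0$ so large that $\operatorname{Var}(\cos x_1)\le s_0/4$, and take $\kappa=4/s_0$. The two functions $\cos x_j-\mathbb E\cos x_j$ are orthogonal, and
$$
(\mathbb E\,\phi\cos x_j)^2\le2\big(\mathbb E\,\phi(\cos x_j-\mathbb E\cos x_j)\big)^2+2(\mathbb E\phi)^2 .
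$$
So the form is at most $\frac12\mathbb E\phi^2$ on the orthogonal complement of the two sines.

For small $\epsilon_0$, the operator is a small perturbation of this one, and so it has exactly two eigenvalues above $3/4$. Both equal $1$, with eigenfunctions $\partial_ju_0$. Fixing the higher coefficients in (18) leaves an open set of $p$, which proves the first assertion of Theorem 2.

## Appendix B: Persistence in the Full Neural Field

Let $u_0$ be linearly stable, and let $\nu^\circ$ be the velocity of a stable traveling bump of (2) at a fixed $g$. We show that, for small $\varepsilon$, equation (1) has a spectrally stable traveling solution with nearby direction. Together with Appendix A and part 3 of Theorem 1, this proves Theorem 2.

Absorb $\beta$ into $\varepsilon$, so that $\beta=1$ and $g_0=g\mu$. Let $D(\lambda,\nu)$ be the Fourier multiplier with symbol
$$
\lambda+ik\cdot\nu+\frac{g\mu}{1+\lambda+ik\cdot\nu},
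$$
and put $\mathcal K(\lambda,\nu)\phi=(1+\varepsilon D(\lambda,\nu))^{-1}K*\phi$. After elimination of $z$, a solution $u=U(\mathbf x+\varepsilon\nu t)$ satisfies $U=\mathcal K(0,\nu)f(U)$. Because $K$ is smooth, this equation is smooth in $(U,\nu,\varepsilon)\in C(\Omega)\times\mathbb R^2\times\mathbb R$ near $\varepsilon=0$.

At $\varepsilon=0$, the linearization about $u_0$ has kernel spanned by the $\partial_ju_0$ and cokernel spanned by the $\partial_j[f(u_0)]$. Apply Lyapunov–Schmidt reduction with $U-u_0$ in a complement of the kernel. This gives $U=u_0+O(\varepsilon)$ and, after division by $\varepsilon$, the equations
$$
0=\big\langle\nabla[f(u_0)]\,D(0,\nu)u_0\big\rangle+O(\varepsilon)=\mu\Big(\nu-g\sum_k\frac{a_k\,k\,(k\cdot\nu)}{1+(k\cdot\nu)^2}\Big)+O(\varepsilon).
$$
At $\varepsilon=0$, their Jacobian at $\nu^\circ$ is the invertible matrix $\mu N(\delta)$. There is therefore a solution with $\nu=\nu^\circ+O(\varepsilon)$.

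On $L^2\times L^2$, the linearization in the moving frame is a compact perturbation of a constant coefficient operator. For the norm $(\|u\|^2+g\mu\|z\|^2)^{1/2}$, that operator generates a semigroup bounded by $e^{-\varepsilon t}$. Hence the spectral points $\varepsilon\lambda$ with $\operatorname{Re}\lambda\ge-1/2$ are eigenvalues. They correspond, with multiplicity, to the points where
$$
\mathcal F(\lambda)=I-\mathcal K(\lambda,\nu)f'(U)
$$
is not invertible.

Write $\mathcal T\phi=K*(f'(u_0)\phi)$. Uniformly in this half-plane,
$$
\mathcal F(\lambda)=I-(1+\varepsilon\lambda)^{-1}\mathcal T+O(\varepsilon).
$$
The operator $\mathcal T$ is self-adjoint for the weight $f'(u_0)$. By linear stability, the leading part has an inverse of norm $O(1+|\varepsilon\lambda|^{-1})$. All eigenvalues in the half-plane therefore have $|\lambda|\le C$.

For bounded $\lambda$ we have $\mathcal F=I-\mathcal T+O(\varepsilon)$. Its Schur complement on the two translation modes is an analytic matrix with entries
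$$
\big\langle\partial_i[f(u_0)]\,\mathcal F(\lambda)\partial_ju_0\big\rangle+O(\varepsilon^2).
$$
This matrix vanishes at $\lambda=0$, because $\mathcal F(0)\partial_jU=0$ for $j=1,2$. Subtracting its value at zero and using (3) and (5), we find that its entries are
$$
\varepsilon\big\langle\partial_i[f(u_0)]\,\big(D(\lambda,\nu^\circ)-D(0,\nu^\circ)\big)\partial_ju_0\big\rangle+O(\varepsilon^2|\lambda|)=\varepsilon\mu\lambda\big[N_{ij}(\delta(1+\lambda))+O(\varepsilon)\big].
$$
By (6), for small $\varepsilon$ its determinant has no zero with $\operatorname{Re}\lambda\ge0$ other than a double zero at the origin. The traveling solution is therefore spectrally stable.
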